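# Sharp Limits of Residual Screening in Stochastic Model Search with Nonlocal Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shin, Bhattacharya and Johnson proved that nonlocal priors select the true linear model in ultrahigh dimensions. They also proposed the screened search S5 as a fast substitute for shotgun stochastic search (SSS). We determine the worst-case cost of the screening step within their range of tuning parameters. We assume a fixed true model with at least two variables, known variance, an empty initial model and moderate temperatures, which include every fixed schedule. Let $\tau$ be the prior scale and $\nu$ a lower bound on the sparse eigenvalues, and let the maximal model size be at least a large multiple of $1/\nu$. If $\tau\ll n\nu^6$, then S5 with least squares residuals reaches a superset of the true model in $O(1/\nu)$ iterations. If $\tau\gg n\nu^6$, there are designs on which the posterior is consistent but S5 admits no true variable for superpolynomially many iterations, even when the screen retains almost every covariate. For SSS the threshold is $n\nu^4$, and screening with a prior-adjusted residual attains it. Within the same tuning range, S5 can be guaranteed to reach a superset of the true model in polynomially many iterations exactly when $n\gg\nu^{-7}\log p$. Posterior consistency needs only $n\gg\nu^{-1}\log p$.

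## 1 Introduction

A nonlocal prior density vanishes at the null value of its parameter (Johnson and Rossell, 2010). Johnson and Rossell (2012) showed that such priors give consistent variable selection when the number of covariates $p$ is at most the sample size $n$. Shin, Bhattacharya and Johnson (2018), henceforth SBJ, allowed $p$ to grow sub-exponentially. They let the prior scale $\tau$ increase with $p$, and they permitted the smallest sparse eigenvalue $\nu$ of the design to tend to zero.

To compute with these priors, SBJ modified the SSS algorithm of Hans et al. (2007). Their algorithm, S5, omits swap moves and tempers the posterior. Following Fan and Lv (2008), it considers for addition only the covariates most correlated with the current residual. In their simulations it found the same models as SSS at a small fraction of the cost. We are not aware of a theorem that says when this agreement can be expected.

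We show that the assumptions of SBJ do not guarantee it, and we find the size of the gap. Suppose that the searches start from the empty model, run at moderate temperatures, and may use models whose size is a large multiple of $1/\nu$. Then SSS quickly reaches a superset of the true model on every design when $\tau\ll n\nu^4$, whereas S5 needs $\tau\ll n\nu^6$. Neither exponent can be improved.

The loss comes from using the screen and the prior together. With a $g$-prior, the same screened search needs no such condition. A nonlocal prior pushes small coefficients away from zero, and the sum of these displacements can make every screened covariate useless to the marginal likelihood. Screening with a residual that accounts for the displacements restores the exponent 4.

## 2 Nonlocal priors and shotgun searches

Let $y=\mu+\epsilon$, where $\mu=X_{\mathbf t}\beta^0$ and $\epsilon\sim N_n(0,\sigma^2I)$. A model $\mathbf k$ is a set of columns of the $n\times p$ matrix $X$, and $\mathbf t$ is the true model. For vectors in $\mathbb R^n$ we write $\langle a,b\rangle=a^Tb/n$ and $\|a\|^2=\langle a,a\rangle$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ of coefficient vectors are unnormalized.

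The model prior is uniform on $\{\mathbf k:|\mathbf k|\le q\}$. Given $\mathbf k$, the coefficients are independent with density $\phi(b)\exp(-\tau/b^2)$, where

$$
\phi(b)=\frac{\exp\{(2/\sigma^2)^{1/2}-b^2/(2\sigma^2\tau)\}}{(2\pi\sigma^2\tau)^{1/2}}
\qquad\text{or}\qquad
\phi(b)=\frac{\tau^{\ell-1/2}\,b^{-2\ell}}{\Gamma(\ell-1/2)}
$$

for a fixed integer $\ell\ge1$. These are the peMoM and piMoM priors, and our results hold for both. The natural scale of a coefficient under either prior is

$$\rho=(2\sigma^2\tau/n)^{1/4}.$$

Let $P_{\mathbf k}$ be the projection onto the columns in $\mathbf k$, and let $r_{\mathbf k}=(I-P_{\mathbf k})y$. We study three searches.

* **S5.** At the model $\mathbf k$, the *screen* consists of the $M$ indices with the largest $|\langle X_j,r_{\mathbf k}\rangle|$. One model is drawn from those that add a screened variable, and one from those that delete a variable. The next state is drawn from these two. Every draw has probabilities proportional to $\pi(\cdot\mid y)^{1/T}$, where $T$ is the current temperature. An empty class of candidates is skipped.
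* **SSS.** There is no screen, $T=1$, and a third candidate is drawn from all single swaps.
* **Adjusted S5.** This is S5 with $r_{\mathbf k}$ replaced by $\tilde r_{\mathbf k}=y-X_{\mathbf k}\tilde\beta$, where $\tilde\beta$ minimizes $\|y-X_{\mathbf k}\beta\|^2+\rho^4\sum_j\beta_j^{-2}$.

SBJ refer simply to the residual of a model. We read this as the least squares residual, and our results show that the choice matters.

## 3 Thresholds for reaching the true model

We write $a\prec b$ for $a=o(b)$ and $a\preceq b$ for $a=O(b)$. The quantities $p,q,\tau,\nu,M$ and $\bar T$ may depend on $n$.

*Assumption 1.* The model $\mathbf t$, its nonzero coefficients $\beta^0$ and the known variance $\sigma^2$ are fixed, and $s=|\mathbf t|\ge2$.

*Assumption 2.* $p\ge n$, and $\log p=O(n^{a_0})$ for some $a_0\in(0,1)$.

*Assumption 3.* $q\ge s$, $0<\nu\le1$, and $q\log p\prec\tau\prec n\nu$.

*Assumption 4.* $\|X_j\|=1$ for all $j$, and the eigenvalues of $X_{\mathbf k}^TX_{\mathbf k}/n$ are at least $\nu$ whenever $|\mathbf k|\le q$.

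*Assumption 5.* The search starts at the empty model, and $1\le M\le p-2q$. The temperatures, which may be chosen adaptively, lie in $(0,\bar T]$, where $1\le\bar T\prec(n\tau)^{1/2}/\log p$.

Assumptions 2–4 imply the first four assumptions of SBJ. Their fifth asks that the eigenvalues of $X_{\mathbf t}^TX_{\mathbf t}/n$ stay between two positive constants. When it also holds, their Theorem 1 and its corollary give $\pi(\mathbf t\mid y)\to1$ in probability. Our Assumption 5 admits every fixed temperature schedule, and also temperatures as high as $(n/\log p)^{1/2}$.

Let $\beta_{\min}=\min_i|\beta_i^0|$ and $K=\|\beta^0\|_1^2/\beta_{\min}^2$. We use two terms.

* A search **succeeds** if it visits a model containing $\mathbf t$ within $2K/\nu$ iterations, with probability tending to one uniformly over the designs in Assumption 4.
* A search **can be trapped** if there are $c>0$ and designs satisfying Assumption 4, with $X_{\mathbf t}^TX_{\mathbf t}/n=I$, that have the following property. With probability tending to one, no model visited in the first $\exp\{c(n\tau)^{1/2}/\bar T\}$ iterations contains any member of $\mathbf t$.

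The second number of iterations exceeds every power of $p$. Since $s\ge2$, a trapped search does not even evaluate $\mathbf t$ during this time, although $\pi(\mathbf t\mid y)\to1$. Proofs of the following results are given in the Supplemental Materials.

**Theorem 1.** *Suppose that Assumptions 1–3 and 5 hold.*

*(a) If $q\nu\ge3K$ and $\tau\prec n\nu^6$, then S5 succeeds.*

*(b) If $q\nu\succeq1$ and $\tau\succ n\nu^6$, then S5 can be trapped.*

**Theorem 2.** *Suppose that Assumptions 1–3 and 5 hold.*

*(a) If $q\nu\ge3K$ and $\tau\prec n\nu^4$, then SSS and adjusted S5 succeed.*

*(b) If $q\nu\succeq1$ and $\tau\succ n\nu^4$, then SSS and adjusted S5 can be trapped.*

For example, take $p=n^2$, $\nu=n^{-1/6}$, $q=\lceil3K/\nu\rceil$, $\tau=n^{1/4}$ and fixed temperatures. On the design of Theorem 1(b), SSS reaches a superset of $\mathbf t$ in $O(n^{1/6})$ iterations, and so does adjusted S5 with $M=1$. S5 needs at least $\exp(cn^{5/8})$ iterations, even with $M=p-2q$.

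Assumption 3 permits a small $\tau$ only if $q$ is small. The next result shows that a small $q$ creates an obstacle that no temperature can overcome.

**Proposition 3.** *Suppose that Assumptions 1–3 hold, $M\le p-2q$ and $q\nu\to0$. There are designs satisfying Assumption 4, with $X_{\mathbf t}^TX_{\mathbf t}/n=I$, for which the following holds with probability tending to one. At every model of size at most $q$ that is disjoint from $\mathbf t$, the screen of S5 is also disjoint from $\mathbf t$. Hence S5, started at such a model, never admits a true variable, whatever the coefficient prior, the temperatures and the running time.*

**Corollary 4.** *Suppose that Assumptions 1 and 2 hold, and let a sequence $\nu\in(0,1]$ be given. The following are equivalent.*

*(i) For some tuning that satisfies Assumptions 3 and 5, S5 visits a superset of $\mathbf t$ within a number of iterations polynomial in $p$, with probability tending to one uniformly over the designs in Assumption 4.*

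*(ii) $n\succ\nu^{-7}\log p$.*

*For SSS and adjusted S5, the condition $n\succ\nu^{-5}\log p$ is sufficient for (i).*

By comparison, Assumption 3 can be met as soon as $n\succ\nu^{-1}\log p$. Our last result shows that the restriction in Theorem 1 is due to the nonlocal prior.

**Proposition 5.** *Suppose that Assumptions 1–3 and 5 hold, with bounded temperatures and $q\nu\ge3K$. If the nonlocal prior is replaced by $\beta_{\mathbf k}\sim N\{0,g\sigma^2(X_{\mathbf k}^TX_{\mathbf k})^{-1}\}$ with $g=p^2$, then S5 succeeds.*

## 4 Why the screen and the marginal likelihood disagree

Define the *energy* of a model by

$$
E(\mathbf k)=\min_\beta L_{\mathbf k}(\beta),\qquad L_{\mathbf k}(\beta)=\|\mu-X_{\mathbf k}\beta\|^2+\rho^4\sum_{j\in\mathbf k}\beta_j^{-2}.
$$

This is the reciprocal lasso objective of Song and Liang (2015), with squared reciprocals and without noise. For the models that concern us, Lemma 2 shows that the log posterior equals $-nE(\mathbf k)/(2\sigma^2)$, up to a constant and an error $o(n\rho^2)$. The fact that null coefficients are displaced by about $\rho$ appears in Rossell and Telesca (2017) and in SBJ. What matters here is the joint effect of many such displacements.

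The exponents have a simple informal explanation. While a true variable is missing, some covariate has residual correlation at least of order $\nu$. Adding it gains about $\nu^2$ and costs about $\rho^2$. An unscreened search therefore progresses when $\rho\prec\nu$, that is, when $\tau\prec n\nu^4$.

On the way, the search may collect about $1/\nu$ variables. If each coefficient is displaced by about $\rho$, the two residuals $r_{\mathbf k}$ and $\tilde r_{\mathbf k}$ differ by about $\rho\nu^{-1/2}$. Once this exceeds $\nu$, which happens when $\tau\succ n\nu^6$, a covariate can outrank every true variable against $r_{\mathbf k}$ and still be orthogonal to $\tilde r_{\mathbf k}$. Such covariates fill the screen, and none is worth keeping. The main work in Theorem 1(b) is to lead S5 into this situation from the empty model, and to hold it there although it must move at every iteration.

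## 5 Connections with greedy selection and Markov chain Monte Carlo

Our positive results use the standard descent argument for greedy approximation; see DeVore and Temlyakov (1996), Shalev-Shwartz et al. (2010) and Zhang (2011). Foster et al. (2015), Somani et al. (2018) and Axiotis and Sviridenko (2020) give examples in which greedy or replacement methods need models whose size grows with the restricted condition number. Lin et al. (2026) give a complexity-theoretic bound in the same parameter. Proposition 3 is a version of this phenomenon that holds at all models disjoint from $\mathbf t$ simultaneously. Its design is of the type that Zhao and Yu (2006) used to violate the irrepresentable condition. None of these lower bounds involves a coefficient prior, so they do not yield the thresholds of Theorems 1 and 2.

For Bayesian searches, Yang et al. (2016) showed that posterior consistency does not imply rapid mixing, and they proved rapid mixing under a $g$-prior with a truncated sparsity prior. Zhou et al. (2022) obtained dimension-free bounds for an informed sampler in that setting. These analyses cover neither nonlocal priors nor residual screening.

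## 6 Conclusion

Under the conditions above, least squares screening lowers the largest safe prior scale from $n\nu^4$ to $n\nu^6$. Enlarging the screen to all but $2q$ covariates recovers none of this loss. Adjusting the residual recovers all of it.

The results have several limits. The examples are worst-case designs that depend on $\tau$ and have $\nu\to0$, so they do not conflict with the simulations of SBJ. Theorems 1 and 2 do not address temperatures above those in Assumption 5. We count iterations, treating marginal likelihoods and the global minimizer $\tilde\beta$ as available. Finally, success means reaching a superset of $\mathbf t$, and we do not claim that the search then deletes all the other variables. The least squares estimate in such a superset has error $O_p\{(q\log p/(n\nu))^{1/2}\}=o_p(1)$, so thresholding it identifies $\mathbf t$.

---

# Supplemental Materials

## S1 Preliminary Results

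All statements are for large $n$, and error terms are uniform over the models and designs considered. Put

$$A=\|\beta^0\|_1,\qquad B=\|\beta^0\|_2,\qquad \alpha=\max_i|\beta^0_i|/B<1,\qquad r^0_{\mathbf k}=(I-P_{\mathbf k})\mu .$$

The *correlation* of $j$ at $\mathbf k$ is $\langle X_j,r^0_{\mathbf k}\rangle$. Its *gain* is

$$\|r^0_{\mathbf k}\|^2-\|r^0_{\mathbf k\cup j}\|^2=\frac{\langle X_j,r^0_{\mathbf k}\rangle^2}{\|(I-P_{\mathbf k})X_j\|^2}\ge\langle X_j,r^0_{\mathbf k}\rangle^2 .$$

Let $\xi=4\sigma(q\log p/n)^{1/2}$. Assumption 3 gives $\rho\to0$, $\xi=o(\rho^2)$ and $\xi^2=o(\nu)$. Let $\Omega$ be the event that $\|P_{\mathbf u}\epsilon\|\le\xi$ for all $|\mathbf u|\le2q$. The mean of $\exp(\chi^2_d/4)$ is $2^{d/2}$, so $P(\Omega^c)\le p^{2q}2^qp^{-4q}\to0$.

Define

$$\hat L_{\mathbf k}(\beta)=\|y-X_{\mathbf k}\beta\|^2-\|\epsilon\|^2+\rho^4\sum_j\beta_j^{-2}.$$

Then $\hat L_{\mathbf k}-L_{\mathbf k}=2\langle\epsilon,\mu-X_{\mathbf k}\beta\rangle$. On $\Omega$, for $|\mathbf k|\le q$, it follows that

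$$
|\langle X_j,r_{\mathbf k}-r^0_{\mathbf k}\rangle|\le\xi,\qquad |\hat L_{\mathbf k}(\beta)-L_{\mathbf k}(\beta)|\le\xi\{1+L_{\mathbf k}(\beta)\}.\tag{S1}
$$

**Lemma 1.** *Let $|\mathbf k|\le q$.*

*(i) $\|r^0_{\mathbf k}\|^2\le E(\mathbf k)\le\|r^0_{\mathbf k}\|^2+5|\mathbf k|\rho^2$.*

*(ii) Let $\beta$ minimize $L_{\mathbf k}$ or $\hat L_{\mathbf k}$, and let $r$ be $\mu-X_{\mathbf k}\beta$ or $y-X_{\mathbf k}\beta$ respectively. Then $\langle X_j,r\rangle=-\rho^4/\beta_j^3$ and $|\beta_j|\ge\rho$ for all $j\in\mathbf k$.*

*Proof.* (i) The lower bound is immediate. For the upper bound, take the least squares coefficients of $\mu$. To each one that is smaller than $\rho$ in modulus, add $\pm2\rho$ with an independent random sign. All moduli are now at least $\rho$, so the penalty is at most $|\mathbf k|\rho^2$. The expected squared error rises by at most $4|\mathbf k|\rho^2$.

(ii) The identity is the first-order condition. Reversing the sign of $\beta_j$ changes the objective by $4\beta_j^2+4\beta_j\langle X_j,r\rangle=4(\beta_j^2-\rho^4/\beta_j^2)$, which must be nonnegative. ∎

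**Lemma 2.** *Suppose that $q\nu\succeq1$. On $\Omega$ there is a quantity $Z$, free of $\mathbf k$, such that*

$$-\frac{2\sigma^2}{n}\log\pi(\mathbf k\mid y)=Z+E(\mathbf k)+o(\rho^2)\qquad\text{for }|\mathbf k|\le\min(q,\rho^{-2}).$$

*Proof.* The posterior probability is proportional to

$$I_{\mathbf k}=\int\exp\{-n\hat L_{\mathbf k}(\beta)/(2\sigma^2)\}\prod_j\phi(\beta_j)\,d\beta .$$

By Lemma 1(i), $E(\mathbf k)\le A^2+5$. Hence (S1) gives

$$\hat L_{\mathbf k}(\beta)-\frac{\rho^4}{n}\sum_j\beta_j^{-2}\ge(1-\xi-n^{-1})L_{\mathbf k}(\beta)-\xi\ge E(\mathbf k)-o(\rho^2).$$

The integral $\int\phi(b)\exp\{-\tau/(nb^2)\}\,db$ is bounded for the peMoM prior and equals $n^{\ell-1/2}$ for the piMoM prior. Therefore

$$\log I_{\mathbf k}\le-nE(\mathbf k)/(2\sigma^2)+o(n\rho^2)+O(q\log n).$$

For the reverse bound, let $\beta^*$ minimize $L_{\mathbf k}$. Since $\|X_{\mathbf k}\beta^*\|=O(1)$, we have $\|\beta^*\|_2^2=O(1/\nu)=O(q)$. Integrate over the cube of side $n^{-2}$ that has $\beta^*$ as a vertex and extends away from zero in every coordinate. On this cube the penalty does not increase and $\|X_{\mathbf k}(\beta-\beta^*)\|\le1/n$, so $\hat L_{\mathbf k}\le E(\mathbf k)+o(\rho^2)$. The logarithms of the volume and of $\prod_j\phi(\beta_j)$ are both at least $-O(q\log n)$.

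Finally, $q\log n\prec\tau\prec n\rho^2$. ∎

For fixed $a>0$, call a move *$a$-greedy* if the energy of the new model is within $a\rho^2$ of the smallest energy among all the candidates of that iteration.

**Lemma 3.** *Suppose that $q\nu\succeq1$, and fix $a>0$. There is $c>0$ such that, with probability tending to one, $\Omega$ holds and each of the first $\exp\{c(n\tau)^{1/2}/\bar T\}$ moves is $a$-greedy, provided that the move starts from a model with $|\mathbf k|+1\le\min(q,\rho^{-2})$.*

*Proof.* Condition on $y\in\Omega$ and on the past. An iteration makes at most four draws, each from at most $p^2$ models. By Lemma 2, a draw exceeds the smallest energy available to it by more than $a\rho^2/2$ with probability at most $p^2\exp\{-an\rho^2/(8\sigma^2\bar T)\}$. If no draw does so, the move is $a$-greedy. Since $n\rho^2\asymp(n\tau)^{1/2}\succ\bar T\log p$, a union bound completes the proof. ∎

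**Lemma 4.** *Suppose that $q\nu\ge3K$. Call $\mathbf k$ deficient if $\mathbf k\not\supseteq\mathbf t$ and $|\mathbf k|\le2K/\nu$.*

*(i) Every deficient model has $\|r_{\mathbf k}^0\|^2\ge\nu\beta_{\min}^2$.*

*(ii) Let $F(\mathbf k)\ge(1-o(1))\|r^0_{\mathbf k}\|^2$ on deficient models. Suppose that each of the first $2K/\nu$ moves $\mathbf k\to\mathbf k'$ with $\mathbf k$ deficient satisfies*

$$F(\mathbf k')\le F(\mathbf k)-(1-o(1))F(\mathbf k)^2/A^2.\tag{S2}$$

*Then the search visits a superset of $\mathbf t$ within $2K/\nu$ iterations.*

*Proof.* Since $K\ge s^2\ge4$, we have $|\mathbf k\cup\mathbf t|+1\le q$. Part (i) now follows from Assumption 4.

If (ii) fails, then $1/F$ rises by at least $(1-o(1))/A^2$ at each of $\lfloor2K/\nu\rfloor\ge7K/(4\nu)$ moves. This contradicts the bound $1/F\le(1+o(1))K/(\nu A^2)$ given by (i). ∎

**Ingredients common to the examples.** Each example specifies a vector $\mu$ with $\|\mu\|=B$. The true columns are then

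$$X_i=\beta_i^0\mu/B^2+\zeta_i,\qquad i\in\mathbf t .$$

Here the $\zeta_i$ have Gram matrix $I-\beta^0\beta^{0T}/B^2$, and they are orthogonal to $\mu$ and to all the other ingredients. It follows that $X_{\mathbf t}^TX_{\mathbf t}/n=I$ and $X_{\mathbf t}\beta^0=\mu$. For $\mathbf k\cap\mathbf t=\emptyset$ and $i\in\mathbf t$,

$$|\langle X_i,r^0_{\mathbf k}\rangle|\le\alpha\|r^0_{\mathbf k}\|^2/B,\qquad\|(I-P_{\mathbf k})X_i\|^2\ge1-\alpha^2.\tag{S3}$$

We also use unit vectors $z_1,\dots,z_p$ in a subspace of dimension $\lfloor n/2\rfloor$ that is orthogonal to all the other ingredients. Their pairwise inner products are $O\{(\log p/n)^{1/2}\}$, and any $2q$ of them have Gram eigenvalues at least $1/2$. Because $q\log p\prec n$, normalized random sign vectors have both properties with probability tending to one. This follows from Hoeffding's inequality and the restricted isometry theorem of Baraniuk et al. (2008). The remaining ingredients occupy $O(q)=o(n)$ dimensions.

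## S2 Proofs of Main Results

Except in the proof of Proposition 3, we work on $\Omega$.

### Proof of Theorem 1(a)

Here $\rho^2\prec\nu^3$. By Lemma 1(i), $E(\mathbf k)=\|r^0_{\mathbf k}\|^2+o(\nu^2)$ for all models of size $O(1/\nu)$.

Let $\mathbf k$ be deficient. Since $\|r^0_{\mathbf k}\|^2=\sum_{i\in\mathbf t}\beta_i^0\langle X_i,r^0_{\mathbf k}\rangle$, some correlation has modulus at least $\|r^0_{\mathbf k}\|^2/A$. By (S1) and Lemma 4(i), the top-ranked variable has correlation at least $(1-o(1))E(\mathbf k)/A$ in modulus. Adding it lowers $E$ by at least $(1-o(1))E(\mathbf k)^2/A^2$.

Because $\rho^2=o(\nu^2)$, every 1-greedy move satisfies (S2) with $F=E$. Lemmas 3 and 4 give the result. ∎

### Proof of Theorem 1(b)

Put $\theta=\rho^{2/3}$. Then $\theta\to0$, and the hypothesis says that $\theta\succ\nu$. Let $N=\lceil\theta^{-1}\max(\nu/\theta,\theta^{1/2})\rceil$. Using $\rho\sqrt N=\theta(N\theta)^{1/2}$ and $1/\theta\prec1/\nu\preceq q$, we obtain

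$$N\to\infty,\qquad N\theta\to0,\qquad\nu\prec\rho\sqrt N\prec\theta,\qquad N\prec\min(q,\rho^{-2}).\tag{S4}$$

**Step 1: a block of three columns.** For orthonormal vectors $e_1,e_2,e_3$ and small $\varphi>0$, define the unit vectors

$$u^\pm=\varphi e_1\pm(1-\varphi^2)^{1/2}e_2,\qquad v=\tfrac65\varphi e_1+\tfrac12e_2+\left(\tfrac34-\tfrac{36}{25}\varphi^2\right)^{1/2}e_3 .$$

Regress $e_1$ on these columns. We have $\langle u^\pm,v\rangle=\pm\frac12+O(\varphi^2)$ and $u^++u^-=2\varphi e_1$. This gives the following values, each up to a factor $1+O(\varphi^2)$.

| Columns present | Candidate | Correlation | Gain |
|---|---|---|---|
| none | $v$ | $1.2\varphi$ | $1.44\varphi^2$ |
| none | $u^\pm$ | $\varphi$ | $\varphi^2$ |
| $v$ | $u^-$ | $1.6\varphi$ | $\frac43(1.6\varphi)^2$ |
| $v$ | $u^+$ | $0.4\varphi$ | $\frac43(0.4\varphi)^2$ |
| $v,u^-$ | $u^+$ | $2\varphi$ | $1$ |

Fix $\varphi$ small enough that the strict inequalities between these leading terms hold for the exact values. Both criteria then choose the columns in the order $v,u^-,u^+$. Both also prefer continuing a block to starting another copy of it. The column $v$ enters first, although it is redundant once the block is complete.

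**Step 2: the design.** Take $N$ mutually orthogonal copies $(u_i^+,u_i^-,v_i)$ of the block. Take orthonormal vectors $x_0,w,w'$ that are orthogonal to all the blocks. Let $\mathbf k^*$ be the model that consists of the column $x_0$ and the $3N$ block columns.

Define $\beta^*$ on $\mathbf k^*$ by giving coefficient $b$ to $x_0$, coefficient $\theta$ to every $u_i^\pm$, and coefficient $C_0\rho$ to every $v_i$. The constant $C_0\ge1$ is fixed below. Let $D$ be the vector in the span of $X_{\mathbf k^*}$ that satisfies

$$\langle X_l,D\rangle=-\rho^4/\beta_l^{*3},\qquad l\in\mathbf k^*.$$

For $b$ near $B$, the component of $D$ along $x_0$ is $O(\rho^4)$. Its component in each block has norm of exact order $\rho$. Thus $h=\|D\|\asymp\rho\sqrt N$. Set

$$\omega=(Bh/4)^{1/2},\qquad\gamma=h/(2\omega),\qquad\mu=X_{\mathbf k^*}\beta^*+D+\omega w .$$

By (S4), $\|\mu-bx_0\|\to0$. By continuity we can choose $b=B+o(1)$ so that $\|\mu\|=B$. This determines the true columns.

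All the remaining $p-s-3N-1$ columns are *blockers*,

$$X_j=-\frac{D}{2h}+\gamma(w+w')+\lambda z_j,\qquad\lambda^2=\tfrac34-2\gamma^2 .$$

They have unit norm, and their essential property is

$$\langle X_j,\omega w\rangle=h/2,\qquad\langle X_j,D+\omega w\rangle=0.\tag{S5}$$

The Gram matrix of $\mathbf k^*$ is block diagonal with fixed blocks. The components $\lambda z_j$ of two blockers are nearly orthogonal, and $\lambda^2\to3/4$. Hence the Gram matrix of $\mathbf k^*$ together with any two blockers has eigenvalues at least some $\lambda_0>0$ that depends only on $\varphi$. We fix $C_0\ge1$ so that $\lambda_0C_0^2\ge6$.

**Step 3: Assumption 4 holds.** Let $\eta$ have at most $2q$ nonzero entries, and let $\|X\eta\|\le1$. Put $x=\beta^{0T}\eta_{\mathbf t}/B^2$, and let $S$ be the sum of the blocker coefficients. We project $X\eta$ onto mutually orthogonal subspaces.

* The span of the $z_j$ shows that the blocker coefficients have norm $O(1)$.
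* The span of the $\zeta_i$ gives $\|\eta_{\mathbf t}-x\beta^0\|_2\le1$.
* The direction $w'$ gives $\gamma|S|\le1$, and then the direction $w$ gives $\omega|x|\le2$.
* The span of $X_{\mathbf k^*}$ gives $\|X_{\mathbf k^*}\eta_{\mathbf k^*}\|\le1+B|x|+|S|/2$.

Since $\gamma\asymp\omega\asymp h^{1/2}$, we conclude that $\|\eta\|_2^2=O(1/h)$. The sparse eigenvalues are therefore at least a constant multiple of $h$, and $h\succ\nu$.

**Step 4: S5 walks to $\mathbf k^*$.** Fix $a<\min\{1,(2\lambda_0)^{1/2}\}$. By Lemma 3 and (S4), we may assume that all the moves considered below are $a$-greedy.

At the empty model, the correlation of $x_0$ tends to $B$. All other correlations are at most $\alpha B+o(1)$ in modulus. Thus $x_0$ is screened, and by Lemma 1(i) the first move adds it.

Now suppose that $\mathbf k\ne\mathbf k^*$ consists of $x_0$, some complete blocks, and at most one partial block of the form $\{v_i\}$ or $\{v_i,u_i^-\}$. If there is a partial block, call its next column *planned*. Otherwise call $v_i$ planned for every untouched block $i$. We show that S5 adds a planned variable.

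The component of $\mu$ in each block is $2\varphi\theta$ times that block's copy of $e_1$, plus a vector of norm $O(\rho)=o(\theta)$. The correlations of the block columns are therefore those of Step 1 multiplied by $2\varphi\theta$, up to $o(\theta)$. Their gains are those of Step 1 multiplied by $(2\varphi\theta)^2$, up to $o(\theta^2)$.

Next, $\|r^0_{\mathbf k}\|^2=O(h+N\theta^2)=o(\theta)$. By (S3), the true variables have correlations $o(\theta)$ and gains $o(\theta^2)$.

A blocker has correlation $h/2-\langle D,r^0_{\mathbf k}\rangle/(2h)$. Complete blocks contribute nothing to $\langle D,r^0_{\mathbf k}\rangle$. By the definition of $D$, each untouched block contributes $-2\rho^4/\theta^2+O(\rho^2)=O(\rho^2)$. The partial block contributes $O(\rho\theta)$. The correlation is thus $O(h+\theta/\sqrt N)=o(\theta)$. Since $\|(I-P_{\mathbf k})X_j\|\ge\lambda$, the gain is $o(\theta^2)$.

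By (S1), the top-ranked variable is therefore planned. Deletions cannot lower $\|r^0_{\mathbf k}\|^2$. So, as measured by $\|r^0\|^2$, planned additions beat all other moves by a margin of order $\theta^2$. By Lemma 1(i), the energies differ from $\|r^0\|^2$ by $O(N\rho^2)=o(\theta^2)$. Every $a$-greedy move is thus a planned addition. After $3N+1$ moves the search is at $\mathbf k^*$.

**Step 5: blockers fill the screen.** At $\mathbf k^*$ the residual $r^0$ equals $\omega w$. By (S5), every blocker has correlation $h/2$.

Let $j$ be a blocker and put $Y_j=\gamma(w+w')+\lambda z_j$, so that $\|Y_j\|^2=3/4$. At $\mathbf k^*\cup j$ the residual is $\omega w-\frac23hY_j$. Since $\langle Y_j,Y_{j'}\rangle=o(1)$, every other blocker $j'$ has correlation $(1+o(1))h/2$.

At both models, (S3) bounds the correlations of the true variables by $\omega^2/B=h/4$. Moreover, $\xi=o(h)$, and at least $p-2q\ge M$ blockers lie outside the model. Hence the screen contains only blockers.

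**Step 6: S5 cannot leave.** Let $\mathbf k\subseteq\mathbf k^*\cup\{j,j'\}$, where $j$ and $j'$ are blockers. Extend coefficient vectors by zeros, and put $\Delta=\beta-\beta^*$. Write $Q(x)=\rho^4/x^2$ for $x\ne0$, and $Q(0)=0$. Expanding the square, and using (S5) and the definition of $D$, we get

$$
L_{\mathbf k}(\beta)-L_{\mathbf k^*}(\beta^*)=\|X\Delta\|^2+\sum_{l\in\mathbf k^*}\{Q(\beta_l)-Q(\beta_l^*)-Q'(\beta_l^*)\Delta_l\}+\sum_{l\in\mathbf k\setminus\mathbf k^*}Q(\beta_l).
$$

If $\beta_l>0$, the term in braces is nonnegative by convexity. If $\beta_l\le0$, then $|\Delta_l|\ge\beta_l^*\ge C_0\rho$, and the term is at least

$$-\frac{\rho^4}{\beta_l^{*2}}-\frac{2\rho^4|\Delta_l|}{\beta_l^{*3}}\ge-\frac{3\Delta_l^2}{C_0^4}\ge-\frac{\lambda_0}{2}\Delta_l^2 .$$

Consequently, for every sign pattern,

$$L_{\mathbf k}(\beta)-L_{\mathbf k^*}(\beta^*)\ge\frac{\lambda_0}{2}\|\Delta\|_2^2+\sum_{l\in\mathbf k\setminus\mathbf k^*}Q(\beta_l).$$

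In particular, $E(\mathbf k^*)=L_{\mathbf k^*}(\beta^*)$. We obtain three facts.

1. If $\mathbf k$ omits a member of $\mathbf k^*$, then $E(\mathbf k)-E(\mathbf k^*)\ge\lambda_0C_0^2\rho^2/2\ge3\rho^2$.
2. If $\mathbf k$ contains a blocker, then $E(\mathbf k)-E(\mathbf k^*)\ge\min_{x\ne0}\{\lambda_0x^2/2+Q(x)\}=(2\lambda_0)^{1/2}\rho^2$.
3. Appending the coefficient $\rho$ to $\beta^*$ shows that $E(\mathbf k^*\cup j)-E(\mathbf k^*)\le2\rho^2$.

By Step 5 and facts 1 and 3, an $a$-greedy move from $\mathbf k^*$ adds a blocker. By Step 5 and fact 2, the following move deletes that blocker. The search alternates in this way for the whole period covered by Lemma 3, and it never admits a true variable. ∎

### Proof of Theorem 2(a)

Here $\rho\prec\nu$. Let $\mathbf k$ be deficient, let $\tilde\beta$ minimize $\hat L_{\mathbf k}$, and put $U=\rho^4\sum_j\tilde\beta_j^{-2}$.

By Lemma 1(ii), $U\le|\mathbf k|\rho^2=o(\nu)$ and $\langle X_{\mathbf k}\tilde\beta,\tilde r_{\mathbf k}\rangle=-U$. By (S1), both $\hat L_{\mathbf k}(\tilde\beta)$ and $L_{\mathbf k}(\tilde\beta)$ equal $E(\mathbf k)+O(\xi)$. Therefore

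$$\langle\mu,\tilde r_{\mathbf k}\rangle=\langle\mu-X_{\mathbf k}\tilde\beta,\tilde r_{\mathbf k}\rangle-U=E(\mathbf k)-2U+O(\xi)=(1+o(1))E(\mathbf k).$$

It follows that $G=\max_j|\langle X_j,\tilde r_{\mathbf k}\rangle|\ge(1-o(1))E(\mathbf k)/A\succ\rho$. By Lemma 1(ii), the members of $\mathbf k$ have $|\langle X_j,\tilde r_{\mathbf k}\rangle|\le\rho$. The top-ranked index $j$ thus lies outside $\mathbf k$, and $\mathbf k\cup j$ is a candidate for both searches.

Appending the coefficient $\langle X_j,\tilde r_{\mathbf k}\rangle$ to $\tilde\beta$ gives

$$E(\mathbf k\cup j)\le E(\mathbf k)-G^2+\rho^4/G^2+O(\xi)=E(\mathbf k)-(1-o(1))G^2 .$$

Every 1-greedy move therefore satisfies (S2) with $F=E$. Lemmas 3 and 4 give the result. ∎

### Proof of Theorem 2(b)

Here $\rho\succ\nu$. Put $h=\max\{(\nu\rho)^{1/2},\rho^{3/2}\}$, so that $\nu+\rho^2\prec h\prec\rho$. Define $\omega$ and $\gamma$ from $h$ as in Step 2 above. For orthonormal $x_0,w,w'$, let $\mu=(B^2-\omega^2)^{1/2}x_0+\omega w$. The columns are $x_0$, the true columns, and the blockers

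$$X_j=(1-\lambda^2-2\gamma^2)^{1/2}x_0+\gamma(w+w')+\lambda z_j,\qquad\lambda=\tfrac12(1-\alpha^2)^{1/2}.$$

The projections of Step 3 again show that the sparse eigenvalues are at least a constant multiple of $h\succ\nu$.

Let $J$ be a set of at most two columns other than $x_0$, at most one of which is true. The Gram matrix of $\{x_0\}\cup J$ has eigenvalues bounded away from zero. Since $\|\mu-Bx_0\|\to0$, the energy $E(J)$ is also bounded away from zero.

Let $Y_j$ be $X_j$ with its $x_0$ component removed, and write the coefficients on $J$ as $\rho\eta$. Since $\langle Y_j,\omega w\rangle=O(h)=o(\rho)$,

$$L_{\{x_0\}\cup J}\ge\|\omega w-\rho Y_J\eta\|^2+\rho^2\sum_j\eta_j^{-2}=\omega^2+\rho^2\Big\{\|Y_J\eta\|^2+\sum_j\eta_j^{-2}+o(\|\eta\|_2)\Big\}.$$

For bounded $\eta$, giving $x_0$ its least squares coefficient attains this bound up to $O(\rho^4)$. The minimizing $\eta$ is bounded, so

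$$E(\{x_0\}\cup J)=\omega^2+\rho^2\{c_J+o(1)\},\qquad c_J=\min_\eta\Big\{\|Y_J\eta\|^2+\sum_j\eta_j^{-2}\Big\}.$$

Here $c_\emptyset=0$, and $c_J$ is bounded away from zero for $J\ne\emptyset$. For a single column, $c_{\{j\}}=2\|Y_j\|$. This tends to $2\lambda$ for a blocker and is at least $4\lambda$ for a true variable.

At the empty model, $x_0$ is top-ranked, and it is the only addition whose energy tends to zero. At $\{x_0\}$, Lemma 1(ii) gives $\|\tilde r-r\|=O(\rho^4)$. The screening statistics there are $h/2+o(h)$ for blockers and at most $h/4+o(h)$ for all other columns. So both searches have a blocker among their candidates.

For small enough $a$, an $a$-greedy search therefore adds $x_0$ and then adds a blocker $j$. Every neighbour of $\{x_0,j\}$ has the form $J$ or $\{x_0\}\cup J$, so the next move returns to $\{x_0\}$. The cycle then repeats, and Lemma 3 completes the proof. ∎

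### Proof of Proposition 3

Fix $\gamma\in(\alpha,1)$ and put $\lambda=(1-\gamma^2)^{1/2}$. Let $\mu=Bw$ for a unit vector $w$, and let $X_j=\gamma w+\lambda z_j$ for all $j\notin\mathbf t$.

Suppose that $\eta$ has at most $2q$ nonzero entries and $\|X\eta\|\le1$. Projecting as in Step 3 gives $\|\eta_{\mathbf t^c}\|_2=O(1)$, and then $\|\eta_{\mathbf t}\|_2=O(q^{1/2})$. The sparse eigenvalues are therefore at least a constant multiple of $1/q\succ\nu$.

Put $\delta=(\log p/n)^{1/2}$. Assumption 3 gives $q^2\delta^2\prec q\nu\to0$. Let $\mathbf k$ be disjoint from $\mathbf t$, with $|\mathbf k|\le q$. Write

$$(I-P_{\mathbf k})w=w-X_{\mathbf k}\eta,\qquad R=\|(I-P_{\mathbf k})w\|^2=1-\gamma\sum_l\eta_l .$$

The normal equations read $\lambda^2W\eta=\gamma R\mathbf 1$, where $W$ is the Gram matrix of the $z_l$ for $l\in\mathbf k$. The absolute row sums of $W-I$ are $O(q\delta)=o(1)$. Thus $\eta_l=(1+o(1))\gamma R/\lambda^2$ and $R\asymp1/(1+|\mathbf k|)$.

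For $j\notin\mathbf k\cup\mathbf t$ it follows that

$$\langle X_j,r^0_{\mathbf k}\rangle=B\Big(\gamma R-\lambda^2\sum_l\eta_l\langle z_j,z_l\rangle\Big)=(\gamma+o(1))BR .$$

By (S3), the true variables have correlations at most $\alpha BR$ in modulus.

It remains to control the noise. With probability tending to one, $\max_j|\langle X_j,\epsilon\rangle|\le2\sigma\delta$. The regression coefficients on $X_{\mathbf k}$ have $\ell_1$ norm at most $1/\gamma$ for $w$. They have $\ell_1$ norm $O(q\delta)$ for $z_j$ with $j\notin\mathbf k$, because the Gram eigenvalues of $X_{\mathbf k}$ are at least $\lambda^2/2$. They vanish for each $\zeta_i$. Hence $\langle(I-P_{\mathbf k})X_j,\epsilon\rangle=O(\delta)=o(R)$, simultaneously for all $j$ and all such $\mathbf k$.

The variables outside $\mathbf k\cup\mathbf t$ number at least $p-2q\ge M$, and all of them outrank every true variable. ∎

### Proof of Corollary 4

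Take $q=\lceil3K/\nu\rceil$, $M=1$ and $T=1$. Under (ii) we can choose $\tau$ with $q\log p\prec\tau\prec n\nu^6$, and Theorem 1(a) gives (i). If $n\succ\nu^{-5}\log p$, we can choose $\tau$ with $q\log p\prec\tau\prec n\nu^4$, and Theorem 2(a) gives the last statement.

Suppose that (ii) fails, and take any admissible tuning. Along a subsequence, $n\nu^7\preceq\log p$ and either $q\nu\to0$ or $q\nu\succeq1$. In the first case Proposition 3 rules out (i). In the second case $\tau\succ q\log p\succeq\nu^{-1}\log p\succeq n\nu^6$, and Theorem 1(b) rules it out. ∎

### Proof of Proposition 5

Let $F(\mathbf k)=\|r_{\mathbf k}\|^2-\|\epsilon\|^2$. Under the $g$-prior,

$$\pi(\mathbf k\mid y)\propto(1+g)^{-|\mathbf k|/2}\exp\Big\{-\frac{g}{1+g}\,\frac{nF(\mathbf k)}{2\sigma^2}\Big\}.$$

Let $\mathbf k$ be deficient. Since $\xi^2=o(\nu)$, Lemma 4(i) shows that $F(\mathbf k)$ and $\langle\mu,r_{\mathbf k}\rangle$ both equal $(1+o(1))\|r^0_{\mathbf k}\|^2$. Adding the top-ranked variable therefore lowers $F$ by at least $(1-o(1))F(\mathbf k)^2/A^2$.

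The candidates differ in size by at most two, and the temperatures are bounded. As in Lemma 3, each move comes within $O(\log p/n)$ of the smallest available value of $F$ with probability at least $1-p^{-2}$. Also $\log p/n\prec\nu/q\preceq\nu^2$. So, with probability tending to one, (S2) holds for the first $2K/\nu\le p$ moves, and Lemma 4 applies. ∎
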